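\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ch}{\widehat{C}}

\title{Nonnegative Matrix Factorization of Fixed Rank\\ Is NP-Hard in Every Unitarily Invariant Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Nonnegative Matrix Factorization (NMF) approximates a nonnegative matrix by a sum of $r$ nonnegative rank-one matrices; Nonnegative Factorization (NF) is the same problem for inputs of arbitrary sign. Gillis and Glineur showed that NF is NP-hard for each fixed $r$, and NMF was recently shown to be NP-hard for $r=2$. Both results concern the Frobenius norm.

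In this paper, we prove that NMF, and hence NF, is NP-hard for each fixed $r\ge2$ in \emph{every} unitarily invariant norm, including the spectral, nuclear, Schatten and Ky Fan norms. The reduction does not depend on the norm. When the norm of the identity matrix grows like a power of its order, as it does for all Schatten $p$-norms with $p<\infty$, we obtain strong NP-hardness, for NMF with $r\ge2$ and for NF with $r\ge1$.

Finally, we show that the restrictions in these statements cannot be removed unless P${}={}$NP. In the spectral norm, rank-one NF can be solved in polynomial time, and rank-two NF in pseudo-polynomial time.
\end{abstract}

\section{Introduction}

In \emph{Nonnegative Matrix Factorization} (NMF), a matrix $M\ge0$ and an integer $r$ are given, and one looks for $V\ge0$ with $r$ columns and $W\ge0$ with $r$ rows such that
\begin{equation}\label{approx}
M\approx VW .
\end{equation}
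The model goes back to Paatero and Tapper \cite{PT} and to Lee and Seung \cite{LS}. When $M$ may have negative entries, we follow Gillis and Glineur \cite{GG} and speak of \emph{Nonnegative Factorization} (NF). Their main theorem states that NF is NP-hard for each fixed $r$ when the error in \eqref{approx} is measured in the Frobenius norm.

Would another norm make the problem easier? Without sign constraints, a whole class of norms can be handled at once: by Mirsky's theorem \cite{Mir}, the truncated singular value decomposition is optimal in every unitarily invariant norm. Together with the Perron--Frobenius theorem, this also solves NMF with $r=1$ in all these norms. Our main result is that, from $r=2$ on, NMF is NP-hard in all of them. The choice of the norm does matter, however: rank-one NF, which is NP-hard in the Frobenius norm, turns out to be polynomially solvable in the spectral norm.

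Section~\ref{sec:nmf} defines the problems and reviews what is known about their complexity. In Section~\ref{sec:hard}, we prove NP-hardness of NMF for each fixed $r\ge2$ and every unitarily invariant norm (Theorem~\ref{thm:main}). For a class of norms that contains the Frobenius and nuclear norms, we also prove strong NP-hardness and cover rank-one NF (Theorem~\ref{thm:strong}), so that the theorem of \cite{GG} is a special case. Section~\ref{sec:alg} gives two algorithms for the spectral norm (Theorem~\ref{thm:alg}), which show that neither of these two additions holds for all norms.

\section{Nonnegative Matrix Factorization (NMF) in Unitarily Invariant Norms}\label{sec:nmf}

A norm on $\R^{N\times N}$ is \emph{unitarily invariant} if $\|Q_1FQ_2\|=\|F\|$ for all orthogonal $Q_1,Q_2$. It then depends only on the singular values $\sigma_1(F)\ge\sigma_2(F)\ge\cdots$. Examples are the Schatten norms $(\sum_i\sigma_i^p)^{1/p}$ with $p\ge1$, the Ky Fan norms $\sigma_1+\dots+\sigma_k$, and the spectral norm $\|F\|_2=\sigma_1(F)$. We fix one unitarily invariant norm for each order $N$, scaled so that $\|e_1e_1^T\|=1$. The norms for different orders need not be related, and need not be computable. For $M\in\R^{N\times N}$, let
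\begin{equation}\label{NF}\tag{NF}
\opt_r(M)=\min_{V\in\R^{N\times r},\,W\in\R^{r\times N}}\|M-VW\|\quad\text{such that } V,W\ge0 .
\end{equation}
NMF is the restriction of \eqref{NF} to $M\ge0$. Square matrices suffice for the hardness results, and the algorithms apply to rectangular matrices after padding with zeros.

Since $\opt_r(M)$ may be irrational, the computational task is the following: given a rational matrix $M$ and a rational $\epsilon\in(0,1)$, both in binary, return a number between $\opt_r(M)$ and $(1+\epsilon)\opt_r(M)$. It is \emph{NP-hard} if an NP-complete problem can be solved in polynomial time with an oracle for it. It is \emph{strongly NP-hard} if this remains true when $M$ is an integer matrix and both its entries and $1/\epsilon$ are bounded by a polynomial in $N$. Decision and search versions are treated in Remark~\ref{rem:versions}.

Throughout, $\ge$ is entrywise and $\succeq$ is the semidefinite order. We write $|x|$ for the Euclidean norm of a vector, $x_+=\max(0,x)$, $x_-=\max(0,-x)$, $\one$ for the all-ones vector, $\Pi_L$ for the orthogonal projector onto a subspace $L$, and $\oplus$ for block diagonal sums. Singular values whose index exceeds the order of the matrix are zero.

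\subsection{Complexity}

Vavasis \cite{Vav} proved that it is NP-hard to decide whether $\opt_r(M)=0$ when $r$ is part of the input. This gives hardness in every norm. The argument is not available for fixed $r$, because the exact problem can then be decided in polynomial time \cite{AGKM}. For fixed $r$, the following is known in the Frobenius norm.
\begin{enumerate}
\item NF is NP-hard for each $r\ge1$, by a reduction from the maximum edge biclique problem~\cite{GG}. The complexity of NMF with $r=2$ was left open in that paper.
\item NMF with $r=2$ is strongly NP-hard, as shown by Vandaele \cite{Van} with a reduction from the clique problem. That paper also reports a concurrent AI-generated proof of NP-hardness for $r=2$, posted by Colbrook \cite{Col}.
\end{enumerate}
Hardness at fixed rank is also known for the entrywise $\ell_1$ norm \cite{SDVG}, which is not unitarily invariant. We know of no earlier hardness result for fixed-rank NMF or NF in a unitarily invariant norm other than the Frobenius norm.

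The proofs in \cite{GG,Van} use the fact that the squared Frobenius norm is a sum over the entries. For a general norm, we have to control individual singular values of the residual instead. A further difficulty is that no reduction with polynomially bounded data and accuracy can cover the spectral norm at rank two, unless P${}={}$NP (Corollary~\ref{cor:sharp}).

\subsection{Singular Values}

We use the following standard facts, see e.g.~\cite{HJ}.
\begin{itemize}
\item If $\sigma_i(F)\le\sigma_i(G)$ for all $i$, then $\|F\|\le\|G\|$. Moreover, $\|F\|_2\le\|F\|\le\sum_i\sigma_i(F)$.
\item (Weyl) We have $\sigma_i(F-G)\ge\sigma_i(F)-\|G\|_2$, and $\sigma_i(F-G)\ge\sigma_{i+r}(F)$ if $G$ has rank at most $r$. Passing to a submatrix does not increase any $\sigma_i$.
\item (Courant--Fischer) If $|Fv|\ge c|v|$ on a subspace of dimension $k$, then $\sigma_k(F)\ge c$.
\end{itemize}
We also need supporting weights. If $\tau_1\ge\dots\ge\tau_N\ge0$ and $T=\diag(\tau)$, there are $\omega_1\ge\dots\ge\omega_N\ge0$ such that
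\begin{equation}\label{weights}
\sum_i\omega_i\tau_i=\|T\|\qquad\text{and}\qquad\sum_i\omega_i\sigma_i(F)\le\|F\|\quad\text{for all }F .
\end{equation}
Indeed, take a supporting functional of the norm $x\mapsto\|\diag(x)\|$ at $\tau$, and sort the absolute values of its coefficients. This keeps it in the dual unit ball, which is invariant under signed permutations, and cannot decrease its value at $\tau$. Taking $F=e_1e_1^T$ shows that $\omega_1\le1$.

Finally, a nonnegative matrix of rank at most two is a sum of two nonnegative matrices of rank at most one \cite{Tho}.

\section{NP-hardness for Fixed Rank}\label{sec:hard}

In this section we show that NMF is NP-hard for each fixed $r\ge2$, whatever the unitarily invariant norm. We encode one NP-complete problem twice. In the first instance, a negative answer raises the largest singular value of the residual. In the second, it raises the $k$th singular value, for a suitable $k$, and lowers none of the others. We then show that every norm detects at least one of these two effects.

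\subsubsection*{The Sign Vector Problem}

\begin{quote}
Given $B\in\{0,1\}^{m\times n}$, is there $s\in\{-1,1\}^n$ such that $Bs=0$?
\end{quote}
We call $B$ a \emph{yes-instance} or a \emph{no-instance} accordingly. The problem is NP-complete. Indeed, one-in-three 3SAT without negated literals is NP-complete \cite[problem LO4]{GJ}. Add one variable $s_0$ and write the equation $s_0+s_a+s_b+s_c=0$ for each clause $\{a,b,c\}$. Up to a global change of sign we have $s_0=1$, and the equation says that exactly one of $s_a,s_b,s_c$ equals $1$.

For a no-instance,
\begin{equation}\label{gap}
\sum_{j=1}^n\big|\,1-|s_j|\,\big|\ \ge\ 1\qquad\text{for all } s\in\R^n \text{ with } Bs=0 .
\end{equation}
To see this, let $\hat s$ be a sign vector nearest to $s$. The left-hand side is $\|\hat s-s\|_1\ge\|B(\hat s-s)\|_\infty$, and $B(\hat s-s)=B\hat s$ is a nonzero integer vector.

\subsection{From Rank One to Rank $r$}

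Both instances are first built as rank-one problems for a signed matrix close to the identity. We begin by explaining how to turn such a problem into an instance of NMF.

For an integer $d$, identify $\R^d$ with the first $d$ coordinates of $\R^{2d}$, and write $x=(x',x'')$ for the two halves of $x\in\R^{2d}$. Let
\[
P_1=\frac35I_d+\frac1{5d}\one\one^T,\qquad P_2=\frac45I_d-\frac1{5d}\one\one^T,\qquad
Q=\begin{pmatrix}P_1&P_2\\P_2&-P_1\end{pmatrix}.
\]
The matrices $P_1$ and $P_2$ act as $\frac35$ and $\frac45$ on $\one^\perp$, and as $\frac45$ and $\frac35$ on $\one$. Hence $Q$ is orthogonal. We say that $Z\in\R^{2d\times2d}$ is \emph{$\gamma$-admissible} if it has rank at most one and all entries of the leading $d\times d$ block of $ZQ$ are at least $-\gamma$. For $Z=\alpha xy^T$, this block is
\begin{equation}\label{block}
\alpha\,x'(P_1y'+P_2y'')^T .
\end{equation}
A \emph{core} is a rational symmetric $d\times d$ matrix $C$ with $\|C-I_d\|_2\le\frac1{5d}$. We write $\Ch=C\oplus I_d$.

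The next lemma borders a matrix with a heavy row and column and analyzes the approximations through a Schur complement. This device is used in \cite{Van} for the Frobenius norm. Here it is combined with the rotation $Q$, which lets us choose $\gamma$ independently of the negative entries of $C$.

\begin{lemma}\label{lem:lift}
Let $C$ be a core of order $d$, let $r\ge2$ and $N\ge2d+r-1$, and let $\gamma\in[0,1]$ and $\delta\in(0,1]$ be rational. One can compute, in time polynomial in $N$ and the size of the data, a nonnegative rational $N\times N$ matrix $M$, with entries bounded by a polynomial in $N/\delta$, such that:
\begin{itemize}
\item[(a)] If $Z$ is $\gamma$-admissible and $\|Z\|_2\le2$, there are $V,W\ge0$ of inner dimension $r$ with $\sigma_i(M-VW)=\sigma_i(\Ch-Z)$ for all $i$.
\item[(b)] If $X\ge0$ has rank at most $r$ and $\|M-X\|_2\le4N$, there is a $(\gamma+\delta)$-admissible $Z$ with $\sigma_i(M-X)\ge\sigma_i(\Ch-Z)-\delta$ for all $i$.
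\end{itemize}
\end{lemma}

\begin{proof}
Let $E=\Ch Q$. Its entries are at least $-2$. Its leading block $P_1+(C-I_d)P_1$ is nonnegative, since the entries of $P_1$ are at least $\frac1{5d}$ and $\|(C-I_d)P_1\|_2\le\frac1{5d}$. Put
\[
\gamma'=\gamma+\frac\delta2,\qquad a=(\gamma'\one,\,2\cdot\one),\qquad b=\Big(\one,\,\frac2{\gamma'}\one\Big),\qquad R=\frac{8d}\delta,\qquad\lambda=\frac{72NR^2}\delta .
\]
Then $|a|,|b|\le R$. The entries of $ab^T$ equal $\gamma'$ in the leading block and are at least $2$ elsewhere. With $e$ the first unit vector of $\R^{r-1}$, define
\[
M=\begin{pmatrix}E+ab^T&\lambda ae^T\\\lambda eb^T&\lambda^2I_{r-1}\end{pmatrix}\oplus0\ \ge\ 0 .
\]

(a) Let $X$ be obtained from $M$ by replacing $E$ with $ZQ$. Then $X\ge0$ and $M-X=(\Ch-Z)Q\oplus0$. Moreover, $X$ is the direct sum of $(ZQ\oplus0)+(a,\lambda)(b,\lambda)^T$, which has rank at most two, of $\lambda^2I_{r-2}$, and of a zero block. So $X$ is a sum of $r$ nonnegative matrices of rank at most one.

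(b) By passing to submatrices, we can discard the zero block of $M$. Partition $X$ and $F=M-X$ like $M$, and let $\kappa=4N/\lambda\le\frac12$. The matrix $G=(I-F_{22}/\lambda^2)^{-1}$ exists, with $\|G\|_2\le2$ and $\|G-I\|_2\le2\kappa$. Thus $X_{22}$ is invertible and
\[
X_{12}X_{22}^{-1}X_{21}=(ae^T-F_{12}/\lambda)\,G\,(eb^T-F_{21}/\lambda)=ab^T+\Delta ,
\]
where replacing the three factors one at a time gives
\[
\|\Delta\|_2\le4\kappa R+4\kappa R^2+\kappa R\le9\kappa R^2=\delta/2 .
\]
The Schur complement $Y=X_{11}-ab^T-\Delta$ has rank at most $r-(r-1)=1$. Since $X_{11}\ge0$, the entries of its leading block are at least $-\gamma'-\delta/2=-\gamma-\delta$. Hence $Z=YQ^T$ is $(\gamma+\delta)$-admissible. Finally, $F_{11}=(\Ch-Z)Q-\Delta$, so that $\sigma_i(F)\ge\sigma_i(F_{11})\ge\sigma_i(\Ch-Z)-\delta$.
\end{proof}

\subsection{An Instance for the Largest Singular Value}

For $x\perp\one$, let
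\[
f(x)=\max_i x_i\cdot\max_i(-x_i) ,
\]
a product of two nonnegative numbers. The smallest entry of $xx^T$ is $-f(x)$. We first show that minimizing $f$ over an affine subspace is hard. Pardalos and Vavasis \cite{PV} showed that one concave direction already makes quadratic programming NP-hard, and Matsui \cite{Mat} proved NP-hardness of minimizing a product of two positive variables under linear constraints. The use of geometric weights and of one linearized product for each pair of variables in the next proof is adapted from \cite{Mat}.

\begin{lemma}\label{lem:product}
Let $d=4(n^2+1)$. From $B$ one can compute in polynomial time a rational subspace $L\subset\R^d$ orthogonal to $\one$, a rational $u\in L$ with $0<|u|\le2$, and a rational $\theta\in(0,1)$ such that:
\begin{itemize}
\item[(a)] For a yes-instance, some $x\in L$ satisfies $u^Tx=1$, $f(x)\le1$ and $\|x\|_\infty\le2$.
\item[(b)] For a no-instance, $(u^Tx)^2\le(1-\theta)f(x)$ for all $x\in L$.
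\end{itemize}
\end{lemma}

\begin{proof}
Let $L_0\subset\R^{n^2+1}$ consist of the vectors $w=\big(t,s,(w^+_{ij},w^-_{ij})_{1\le i<j\le n}\big)$, with $t\in\R$ and $s\in\R^n$, such that
\[
Bs=0,\qquad w^+_{ij}-w^-_{ij}=s_i+s_j\quad\text{for all } i<j .
\]
Put $\Lambda=\sum_{i=1}^n5^i$, $\xi=1/(4\Lambda^2)$ and $\theta=\xi^2/4$, and define the linear forms
\[
p=\sum_i5^is_i,\qquad h=\sum_{i<j}5^{i+j}(w^+_{ij}+w^-_{ij}),\qquad
c=t+\xi^2\Big(h-\Big(\frac{\Lambda^2}2-\frac14\Big)t\Big).
\]
If $\|w\|_\infty\le1$, then $|p|\le\Lambda$, $|h|\le\Lambda^2$, $|\xi p|\le\frac1{20}$ and $|c|\le2$. If in addition $t=1$, then $|c-1|\le2\xi^2\Lambda^2=\xi/2$, and therefore
\begin{equation}\label{circle}
c^2+\xi^2p^2=1+\xi^2\Big(p^2+2h-\Lambda^2+\frac12\Big)+(c-1)^2,\qquad(c-1)^2\le\frac{\xi^2}4 .
\end{equation}
Let $L$ be the image of $L_0$ under the injective linear map
\[
x(w)=(\xi p\,\one+w,\ \xi p\,\one-w,\ -\xi p\,\one,\ -\xi p\,\one)\in\R^d .
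\]
The entries of $x(w)$ sum to zero. The largest is $\xi p+\|w\|_\infty$ and the smallest is $\xi p-\|w\|_\infty$, so that
\begin{equation}\label{fw}
f(x(w))=\|w\|_\infty^2-\xi^2p^2 .
\end{equation}
Define $u\in L$ by $u^Tx(w)=c(w)$ for all $w\in L_0$. It is nonzero, since $t$ is a free coordinate of $L_0$ and has a positive coefficient in $c$. Also $|u|\le2$, since $|c(w)|\le2\|w\|_\infty\le2|x(w)|$.

(a) Let $s$ be a sign vector with $Bs=0$ and let $t=1$. Take $(w^+_{ij},w^-_{ij})$ equal to $(1,-1)$, $(1,1)$ or $(-1,1)$ when $s_i+s_j$ equals $2$, $0$ or $-2$ respectively. Then $w\in L_0$ and $w^+_{ij}+w^-_{ij}=1-s_is_j$, which gives $p^2+2h=\Lambda^2$. By \eqref{circle} and \eqref{fw}, $f(x(w))\le c^2$. The vector $x(w)/c$ has the required properties.

(b) By homogeneity, suppose that $\|w\|_\infty=1$ and $c\ge0$. Raising $t$ to $1$ does not decrease $c$ and does not change \eqref{fw}, so we can also suppose that $t=1$. We have $w^+_{ij}+w^-_{ij}\le2-|s_i+s_j|$ and
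\[
1+s_is_j-|s_i+s_j|=\min\big\{(1-s_i)(1-s_j),\,(1+s_i)(1+s_j)\big\}\le2(1-|s_j|).
\]
Consequently,
\begin{align*}
\Lambda^2-p^2-2h&=\sum_j5^{2j}(1-s_j^2)+2\sum_{i<j}5^{i+j}\big(1-s_is_j-w^+_{ij}-w^-_{ij}\big)\\
&\ge\sum_j\Big(5^{2j}-4\sum_{i<j}5^{i+j}\Big)(1-|s_j|)=\sum_j5^{j+1}(1-|s_j|)\ \ge\ 1 ,
\end{align*}
by \eqref{gap}. Now \eqref{circle} gives $c^2\le1-\theta-\xi^2p^2\le(1-\theta)(1-\xi^2p^2)$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:head}
From $B$ one can compute in polynomial time a core $C$ of order $d=4(n^2+1)$ and rationals $\gamma\in[0,1]$ and $g_1\in(0,\frac12]$ such that:
\begin{itemize}
\item[(a)] For a yes-instance, some $\gamma$-admissible $Z$ with $\|Z\|_2\le1$ satisfies $\|\Ch-Z\|_2\le1$.
\item[(b)] For a no-instance, every $(\gamma+g_1)$-admissible $Z$ satisfies $\sigma_1(\Ch-Z)\ge1+g_1$ and $\sigma_d(\Ch-Z)\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
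Take $L,u,\theta$ from Lemma~\ref{lem:product} and let $\hat u=u/|u|$. Put
\[
\zeta=\frac1{5d},\qquad\eta=\frac{\theta\zeta}{32d},\qquad\gamma=\frac35\cdot\frac{\eta|u|^2}{1-\theta/2},\qquad\beta=\frac{\theta\eta|u|^2}{100},\qquad g_1=\eta\beta^2 ,
\]
and $C=I_d-\zeta\Pi_L+(\zeta+\eta)\hat u\hat u^T$. These are rational, and $C$ is a core. The eigenvalues of $\Ch$ are $1+\eta$ on $\hat u$, $1-\zeta$ on $L\cap u^\perp$, and $1$ on the orthogonal complement $L^\perp$ of $L$ in $\R^{2d}$.

(a) Let $x$ be given by Lemma~\ref{lem:product}(a) and let $Z=\frac53\gamma\,xx^T$. Since $x\perp\one$, the block \eqref{block} is $\gamma xx^T$, whose entries are at least $-\gamma$. Since $|x|^2\le4d$, we have $\|Z\|_2\le32d\eta\le1$, and hence $\Ch-Z\succeq-I$.

It remains to prove that $\Ch-Z\preceq I$, and it suffices to do so on $L$. Write $|u|x=\hat u+z$, where $z\in L\cap u^\perp$ and $|z|^2\le16d$. Then $Z=\eta'(\hat u+z)(\hat u+z)^T$ with $\eta'=\eta/(1-\theta/2)$. For $a\in\R$ and $v\in L\cap u^\perp$, the Cauchy--Schwarz inequality applied to $a=(a+z^Tv)-z^Tv$ gives
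\[
\eta a^2\le\Big(\frac\eta{\eta'}+\frac{\eta|z|^2}\zeta\Big)\Big(\eta'(a+z^Tv)^2+\zeta|v|^2\Big)\le\eta'(a+z^Tv)^2+\zeta|v|^2 .
\]
This says that the quadratic form of $\Ch-Z-I$ is nonpositive at $a\hat u+v$.

(b) By Weyl's inequality, $\sigma_d(\Ch-Z)\ge\sigma_{d+1}(\Ch)\ge1$. Suppose that $\|\Ch-Z\|_2<1+g_1$, and write $Z=\alpha xy^T$ with $\alpha\ge0$ and unit vectors $x,y$. Then $\alpha\le3$ and
\begin{equation}\label{uZu}
u^TZu\ge(\eta-g_1)|u|^2=(1-\beta^2)\,\eta|u|^2 .
\end{equation}
We first show that $x$ and $y$ are close to $L$. Write $x=x_L+\nu q$, with $x_L=\Pi_Lx$, $\nu\ge0$ and a unit vector $q\in L^\perp$. The vector $v=\nu\hat u-(\hat u^Tx)q$ is orthogonal to $x$, so $(\Ch-Z)^Tv=\Ch v$. Therefore
\[
(1+\eta)^2\nu^2+(\hat u^Tx)^2\le(1+g_1)^2\big(\nu^2+(\hat u^Tx)^2\big).
\]
As $g_1\le\eta/2$, this gives $\eta\nu^2\le3g_1$, that is, $\nu\le\sqrt3\,\beta$. The same argument applies to $y$ and $y_L=\Pi_Ly$. Hence $\|Z-\alpha x_Ly_L^T\|_2\le6\sqrt3\,\beta\le11\beta$.

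Since $Z$ is $(\gamma+g_1)$-admissible and $g_1\le\beta$, the matrix $\alpha x_Ly_L^T$ is $(\gamma+12\beta)$-admissible. Its block \eqref{block} is $\frac35\alpha x_Ly_L^T$. Thus both $\alpha\max_i(x_L)_i\max_j(-y_L)_j$ and $\alpha\max_i(-x_L)_i\max_j(y_L)_j$ are at most $\frac53\gamma+20\beta$, and so is their geometric mean $\alpha\sqrt{f(x_L)f(y_L)}$. By Lemma~\ref{lem:product}(b) and $1-\theta\le(1-\theta/2)^2$,
\[
u^TZu=\alpha(u^Tx_L)(u^Ty_L)\le(1-\theta)\Big(\frac53\gamma+20\beta\Big)\le\Big(1-\frac\theta2+\frac\theta5\Big)\eta|u|^2 .
\]
This contradicts \eqref{uZu}, because $\beta^2\le\theta/100$.
\end{proof}

\subsection{An Instance for an Intermediate Singular Value}

Lemma~\ref{lem:head} is not enough for a norm that gives weight to the small singular values, because an approximation could gain on these what it loses on $\sigma_1$. The second instance takes care of such norms. It is based on the angle between a subspace and the nonnegative orthant. Computing extremal angles between polyhedral cones is known to be NP-hard \cite{BGS}; we need the following explicit gap.

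\begin{lemma}\label{lem:angle}
For $d\ge2n+1$, let
\[
S=\big\{(-t/2,\ t\one+s,\ t\one-s,\ 0,\dots,0)\ \big|\ t\in\R,\ s\in\R^n,\ Bs=0\big\}\subset\R^d .
\]
The minimum of $\dist(x,S)^2$ over the unit vectors $x\ge0$ is at most $\frac1{16n+1}$ for a yes-instance, and at least $\frac1{16n-3}$ for a no-instance.
\end{lemma}

\begin{proof}
Maximize $z^Tx$ over unit vectors $z\in S$ and $x\ge0$, in either order. This gives $\max_x|\Pi_Sx|=\max_z|z_+|$. The minimum in the statement is therefore the minimum of $|z_-|^2/|z|^2$ over the nonzero $z\in S$. Note that $|z|^2=(\frac14+2n)t^2+2|s|^2$.

For a yes-instance, $t=1$ and a sign vector $s$ give the ratio $\frac1{16n+1}$. Consider a no-instance. If $t\le0$, then $|z_-|^2\ge\sum_j(|t|+|s_j|)^2\ge|z|^2/3$. Otherwise, scale $z$ so that $t=1$, and let $a_j=(1-|s_j|)_+$ and $b_j=(|s_j|-1)_+$. Then $|z_-|^2=\frac14+|b|^2$ and $s_j^2\le1-a_j+2b_j+b_j^2$. By \eqref{gap}, $\sum_j(a_j+b_j)\ge1$, so that
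\[
|s|^2\le n-1+3\sqrt n\,|b|+|b|^2\le n-\frac12+\Big(\frac{9n}2+1\Big)|b|^2 .
\]
Hence $|z|^2\le\frac14(16n-3)+(9n+2)|b|^2\le(16n-3)|z_-|^2$.
\end{proof}

Let $k=\dim S$, so that $1\le k\le n+1$. For a rational $0<\eta\le\frac1{16d}$, we define
\begin{equation}\label{tau}
g_2=\frac\eta{256n^2},\qquad
\tau=\Big(\underbrace{1+\eta,\dots,1+\eta}_{k-1},\ 1+\frac\eta{16n},\ \underbrace{1,\dots,1}_{2d-k-1},\ 0,0,\dots\Big).
\end{equation}

\begin{lemma}\label{lem:tail}
The core $C=I_d+\eta\Pi_S$ has the following properties.
\begin{itemize}
\item[(a)] For a yes-instance, some nonnegative $0$-admissible $Z$ with $\|Z\|_2\le2$ satisfies $\sigma_i(\Ch-Z)\le\tau_i$ for all $i$.
\item[(b)] For a no-instance, let $Z$ be either $\frac{g_2}{9d}$-admissible, or nonnegative of rank at most one. Then $\sigma_i(\Ch-Z)\ge\tau_i$ for all $i$, and $\sigma_k(\Ch-Z)\ge\tau_k+g_2$.
\end{itemize}
\end{lemma}

\begin{proof}
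View $S$ as a subspace of $\R^{2d}$, so that $\Ch=I+\eta\Pi_S$. A unit vector $x\in\R^{2d}$ with $\nu=\dist(x,S)^2$ can be written $x=\sqrt{1-\nu}\,p+\sqrt\nu\,q$, with unit vectors $p\in S$ and $q\in S^\perp$.

(a) By Lemma~\ref{lem:angle}, there is a unit vector $x\ge0$ in $\R^d$ with $\nu\le\frac1{16n+1}$. Let $Z=\alpha xx^T$, where
\[
\alpha=\frac1{x^T\Ch^{-1}x}=\frac{1+\eta}{1+\eta\nu}\le2 .
\]
This matrix is $0$-admissible because $P_1\ge0$. On the orthogonal complement of $p$ and $q$, the symmetric matrix $\Ch-Z$ has the eigenvalue $1+\eta$ with multiplicity $k-1$ and the eigenvalue $1$ with multiplicity $2d-k-1$. On the plane spanned by $p$ and $q$, it annihilates $\Ch^{-1}x$. Its remaining eigenvalue is thus the trace $2+\eta-\alpha$ of its restriction to this plane, and
\[
1\le2+\eta-\alpha\le1+\eta\nu(1+\eta)\le1+\frac\eta{16n} .
\]

(b) For $i\ne k$, Weyl's inequality gives $\sigma_i(\Ch-Z)\ge\sigma_{i+1}(\Ch)=\tau_i$. Since $\frac1{16n-1}-\frac1{16n}\ge\frac1{256n^2}$, it is enough to rule out
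\begin{equation}\label{contra}
\sigma_k(\Ch-Z)<1+\frac\eta{16n-1} .
\end{equation}
Assume \eqref{contra}, and write $Z=\alpha xy^T$ with $\alpha\ge0$ and unit vectors $x,y$. From $\sigma_k(\Ch-Z)\ge1+\eta-\alpha$, we get $\alpha\ge\eta/2$.

The subspace spanned by $S\cap p^\perp$ and $\sqrt\nu\,p-\sqrt{1-\nu}\,q$ has dimension $k$ and is orthogonal to $x$. Its unit vectors $v$ satisfy
\[
|(\Ch-Z)^Tv|=|\Ch v|\ge v^T\Ch v\ge1+\eta\nu .
\]
Thus $\sigma_k(\Ch-Z)\ge1+\eta\nu$. The same holds for $y$, and we obtain
\begin{equation}\label{close}
\dist(x,S)^2<\frac1{16n-1},\qquad\dist(y,S)^2<\frac1{16n-1} .
\end{equation}

We claim that $|x'_-|\le\frac1{384n^2}$, possibly after changing the signs of both $x$ and $y$. This is clear if $Z\ge0$. In the other case, \eqref{close} gives $|y''|^2\le\frac1{15}$, so
\[
|P_1y'+P_2y''|\ge\frac35\sqrt{\frac{14}{15}}-\frac45\sqrt{\frac1{15}}\ge\frac13 .
\]
Up to the change of signs, some entry of $P_1y'+P_2y''$ is at least $1/(3\sqrt d)$. The corresponding column of \eqref{block} shows that each entry of $x'$ is at least $-\frac{g_2}{9d}\cdot\frac{6\sqrt d}\eta$. Hence $|x'_-|\le\frac{2g_2}{3\eta}$, as claimed.

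Applying Lemma~\ref{lem:angle} to $x'_+$, we get $|\Pi_Sx|\le\big(1-\frac1{16n-3}\big)^{1/2}+\frac1{384n^2}$. Therefore
\[
\dist(x,S)^2\ge\frac1{16n-3}-\frac1{128n^2}\ge\frac1{16n-1},
\]
which contradicts \eqref{close}.
\end{proof}

\subsection{Complexity in an Arbitrary Norm}

We are now ready to prove the main result.

\begin{theorem}\label{thm:main}
For each fixed $r\ge2$, NMF is NP-hard in every unitarily invariant norm.

More precisely, from $B$ one can compute in polynomial time three nonnegative rational matrices $M_0,M_1,M_2$ of the same order $N$ and a rational $\rho\in(0,1)$ such that, for every unitarily invariant norm on $\R^{N\times N}$, we have $\opt_r(M_0)>0$ and
\[
\max\big\{\opt_r(M_1),\opt_r(M_2)\big\}\quad
\begin{cases}\le\opt_r(M_0)&\text{for a yes-instance,}\\ \ge(1+\rho)\opt_r(M_0)&\text{for a no-instance.}\end{cases}
\]
\end{theorem}

\begin{proof}
Let $C_1$, $\gamma$ and $g_1$ be given by Lemma~\ref{lem:head}, and let $d_1=4(n^2+1)$ be the order of $C_1$. Put
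\[
d=d_1+1,\qquad N=2d+r-1,\qquad\eta=\frac{g_1}{4N}\le\frac1{16d} .
\]
Let $C_2$ be the core of Lemma~\ref{lem:tail} for these $d$ and $\eta$, with $k$, $g_2$ and $\tau$ as in \eqref{tau}. Set
\[
\delta=\frac{\eta g_2}{2N}\le\min\Big\{g_1,\frac{g_2}{9d}\Big\},\qquad\rho=\frac\delta2 .
\]
Lemma~\ref{lem:lift}, with these $N$ and $\delta$, produces $M_1$ from $(C_1,\gamma)$ and $M_2$ from $(C_2,0)$.

Let $T=\diag(\tau_1,\dots,\tau_N)$. Its first $2d-1$ diagonal entries lie in $[1,2]$ and its last $r$ are zero, so $1\le\|T\|\le2N$. Let $M_0$ be obtained from $T$ by replacing these $r$ zeros with $2$. Weyl's inequality gives $\opt_r(M_0)\ge\|T\|$, and the approximation $M_0-T$ attains this value. So $\opt_r(M_0)=\|T\|$.

\emph{Yes-instances.} By part (a) of Lemmas~\ref{lem:lift} and~\ref{lem:tail}, $M_2$ has a residual whose singular values are bounded by $\tau$. By part (a) of Lemmas~\ref{lem:lift} and~\ref{lem:head}, $M_1$ has a residual with at most $2d_1\le2d-1$ nonzero singular values, each at most $1$. These are also bounded by $\tau$. Both optimal values are therefore at most $\|T\|$.

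\emph{No-instances.} Let $X_1,X_2\ge0$ have rank at most $r$, and let $F_j=M_j-X_j$. We show that $\max_j\|F_j\|\ge(1+\rho)\|T\|$. This is clear if $\|F_j\|_2>4N$ for some $j$. Otherwise, part (b) of the same three lemmas gives
\begin{align}
\sigma_1(F_1)&\ge1+g_1-\delta,&\sigma_i(F_1)&\ge1-\delta\quad(i\le d_1),\label{F1}\\
\sigma_k(F_2)&\ge\tau_k+g_2-\delta,&\sigma_i(F_2)&\ge\tau_i-\delta\quad(i\le N).\label{F2}
\end{align}
Let $\omega$ be the weights of \eqref{weights} for $T$. There are two cases.

(1) $\omega_k\ge\eta\omega_1$. By \eqref{F2},
\[
\|F_2\|\ge\|T\|+g_2\omega_k-\delta N\omega_1\ge\|T\|+\delta N\omega_1 .
\]

(2) $\omega_k<\eta\omega_1$. Then $\omega_i\tau_i\le\omega_i+\eta\omega_1$ for $i<k$, and $\omega_i\tau_i\le2\eta\omega_1$ for $i\ge k$. Hence
\[
\|T\|\le\sum_{i<k}\omega_i+2N\eta\omega_1=\sum_{i<k}\omega_i+\frac{g_1}2\omega_1 .
\]
Since $k\le d_1$ and $g_1/2\ge2\delta N$, \eqref{F1} gives
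\[
\|F_1\|\ge\sum_{i\le d_1}\omega_i+g_1\omega_1-\delta N\omega_1\ge\|T\|+\delta N\omega_1 .
\]

In both cases the claim follows from $\|T\|=\sum_i\omega_i\tau_i\le2N\omega_1$.

Finally, let $v_0,v_1,v_2$ be the answers of an oracle for NMF on $M_0,M_1,M_2$ with $\epsilon=\rho/4$. As $(1+\epsilon)^2<1+\rho$, the matrix $B$ is a yes-instance if and only if $\max\{v_1,v_2\}\le(1+\epsilon)v_0$.
\end{proof}

\begin{remark}\label{rem:versions}
The proof covers several other formulations of the problem.
\begin{itemize}
\item Deciding whether $\opt_r(M)\le\|T\|$, for given $M\ge0$ and diagonal $T$, is NP-hard with two nonadaptive queries. In the spectral norm one query suffices: since $\delta<g_1$, the matrix $B$ is a yes-instance if and only if $\opt_r(M_1)\le1$.
\item Finding rational factors whose error is at most $(1+\epsilon)\opt_r(M)$ is NP-hard, even if the norm cannot be evaluated. Indeed, compute such factors for $M_1$ and $M_2$ with $\epsilon=\rho/2$. By the proof, $B$ is a no-instance if and only if some $\|F_j\|_2$ exceeds $4N$ or both \eqref{F1} and \eqref{F2} hold. This can be checked in polynomial time.
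\item The lower bounds only use that $X_j$ is nonnegative of rank at most $r$. The theorem therefore also holds when the nonnegativity is imposed on the product $VW$ instead of on its factors.
\end{itemize}
\end{remark}

The number $\rho$ is exponentially small, because of the weights $5^i$ in Lemma~\ref{lem:product}. For many norms the second instance alone suffices, and its parameters can be chosen polynomially bounded. We say that the norm has \emph{power growth} if there is $c>0$ such that $\|I_N\|\ge N^c$ for all large $N$. This holds for the Schatten $p$-norm with $1\le p<\infty$, where $\|I_N\|=N^{1/p}$.

\begin{theorem}\label{thm:strong}
In every unitarily invariant norm with power growth, NMF is strongly NP-hard for each fixed $r\ge2$, and NF is strongly NP-hard for each fixed $r\ge1$.
\end{theorem}

\begin{proof}
Choose $d\ge2n+1$, polynomial in $n$, so large that $N=2d+r-1$ satisfies $\|I_N\|\ge4(n+1)+r$. Let $C$ be the core of Lemma~\ref{lem:tail} with $\eta=\frac1{16d}$, and put
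\[
\delta=\frac{g_2}{8N^2}\le\frac{g_2}{9d},\qquad\rho=\frac{g_2}{8N} .
\]
If $r=1$, let $M=\Ch$. If $r\ge2$, let $M\ge0$ be given by Lemma~\ref{lem:lift} with $\gamma=0$. Define $T$, $M_0$ and $\omega$ from $\tau$ as in the previous proof. Then
\[
4k\le\|I_N\|-r\le\|T\|=\sum_i\omega_i\tau_i\le2k+2N\omega_k ,
\]
which implies $\omega_k\ge\|T\|/(4N)$.

For a yes-instance, $\opt_r(M)\le\|T\|$ as before. For a no-instance, every residual $F$ either has $\|F\|_2>4N\ge2\|T\|$ or satisfies \eqref{F2}; when $r=1$, this comes directly from Lemma~\ref{lem:tail}(b). In the latter case,
\[
\|F\|\ge\|T\|+g_2\omega_k-\delta N\ge(1+\rho)\|T\| .
\]
So $\opt_r(M)\ge(1+\rho)\opt_r(M_0)$.

The entries of $M$ and $M_0$, as well as $1/\rho$, are bounded by a polynomial in $N$. Round the entries to the nearest multiples of $1/q$, where $q=\lceil100N^2/\rho\rceil$. This preserves nonnegativity, and changes each optimal value by at most $N^2/q\le\rho\|T\|/100$. After multiplication by $q$, we have two polynomially bounded integer matrices whose optimal values, computed with $\epsilon=\rho/100$, determine the answer for $B$.
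\end{proof}

\section{How Hard Is the Spectral Norm?}\label{sec:alg}

In this section, the norm is the spectral norm. We show that both conclusions of Theorem~\ref{thm:strong} fail for it. The reason is that at most $r$ singular values of $M$ exceed $\opt_r(M)$, and only these contribute to the nonconvexity. The role of this count in unconstrained spectral-norm approximation is well known, see e.g.~\cite{vdV}. Enumerating the few concave directions on a grid is the approach of Vavasis \cite{Vav2} to indefinite quadratic programming.

\subsection{An Inertia Condition}

For $t>0$, let
\[
A=\begin{pmatrix}tI_N&-M\\-M^T&tI_N\end{pmatrix},\qquad Z=V\oplus W^T\in\R^{2N\times2r},\qquad J=\begin{pmatrix}0&I_r\\I_r&0\end{pmatrix}.
\]
The eigenvalues of $A$ are $t\pm\sigma_i(M)$, and the smallest eigenvalue of $A+ZJZ^T$ is $t-\|M-VW\|_2$. Suppose that $A$ is nonsingular and has $k$ negative eigenvalues, and let $\Gamma(Z)=Z^TA^{-1}Z$.

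\begin{lemma}\label{lem:inertia}
Let $G$ be symmetric of order $2r$, with $r$ positive and $r$ negative eigenvalues. Then $A+ZG^{-1}Z^T\succ0$ if and only if $G+\Gamma(Z)$ has at least $r+k$ negative eigenvalues.
\end{lemma}

\begin{proof}
Let $n_+$ and $n_-$ count positive and negative eigenvalues. Computing $n_+$ for $\left(\begin{smallmatrix}A&Z\\Z^T&-G\end{smallmatrix}\right)$ with each of its two Schur complements gives
\[
r+n_+(A+ZG^{-1}Z^T)=(2N-k)+n_-(G+\Gamma(Z)). \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:convex}
Let $U\in\R^{2N\times k}$ satisfy $U^TAU\prec0$, and let $D=-(U^TAU)^{-1}$. For $\Theta\in\R^{k\times2r}$, define
\[
\Gamma_\Theta(Z)=\Gamma(Z)+(U^TZ-\Theta)^TD\,(U^TZ-\Theta)\ \succeq\ \Gamma(Z).
\]
Then $z^T\Gamma_\Theta(Z)z$ is a convex function of $Z$ for every $z\in\R^{2r}$.
\end{lemma}

\begin{proof}
The quadratic part of this function is $(Zz)^T(A^{-1}+UDU^T)(Zz)$. For $x\in\R^{2N}$, let $x_0=x+UDU^TAx$. Then $U^TAx_0=0$ and $(Ax)^T(A^{-1}+UDU^T)(Ax)=x_0^TAx_0$. If this number were negative, $A$ would be negative definite on the span of $x_0$ and the columns of $U$, which would have dimension $k+1$. Hence $A^{-1}+UDU^T\succeq0$.
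\end{proof}

\subsection{Two Algorithms}

We use the ellipsoid method in the following form \cite{GLS}. Let a closed convex set have a polynomial-time separation oracle, lie in a given box, and contain a cube of a given side $\kappa$. Then a rational point of the set can be found in time polynomial in the size of the data and in $\log(1/\kappa)$. A constraint stating that $\Gamma_\Theta(Z)$ plus an affine matrix function is negative semidefinite has such an oracle: if it is violated, Gaussian elimination gives a rational $z$ that witnesses this, and the gradient of the corresponding convex function gives a cut.

\begin{theorem}\label{thm:alg}
Fix $r$. Given a rational matrix $M$ of arbitrary sign and $\epsilon\in(0,1)$, one can compute $V,W\ge0$ of inner dimension $r$ with
\[
\|M-VW\|_2\le\opt_r(M)+\epsilon\|M\|_2
\]
in time polynomial in the size of $M$ and in $1/\epsilon$. For $r=1$, the time is polynomial in the size of $M$ and in $\log(1/\epsilon)$.
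\end{theorem}

\begin{proof}
After scaling $M$ and $\epsilon$, we can assume that $\|M\|_2\le1$, that $\epsilon$ is a power of $\frac12$, and that an error of $\opt_r(M)+3\epsilon$ is required. Let $(V^*,W^*)$ be optimal. Then $\|V^*W^*\|_2\le2$, and by nonnegativity the same bound holds for each rank-one term. We can therefore suppose that the columns of $V^*$ and the rows of $W^*$ have norm at most $\sqrt2$. The corresponding matrix $Z^*$ satisfies $\|Z^*\|_2^2\le2r$.

Let $\epsilon_0=\epsilon/(2r+2)$. Call $t\le3$ \emph{good} if $t\ge\opt_r(M)+\epsilon$ and $t$ is at distance at least $\epsilon_0$ from all singular values of $M$. For a good $t$,
\[
A+Z^*J{Z^*}^T\succeq\epsilon I,\qquad\|A^{-1}\|_2\le1/\epsilon_0,\qquad k\le r ,
\]
the last inequality because $\sigma_{r+1}(M)\le\opt_r(M)$. From an approximate eigendecomposition of $A$, we compute a rational $U$ with $\|U\|_2\le2$ and $U^TAU\preceq-\frac{\epsilon_0}2I$, in time polynomial in the size of $A$ and in $\log(1/\epsilon)$. (If $k=0$, then $U$ is empty and $\Gamma_\Theta=\Gamma$.) The procedures below are analyzed for a good $t$ and correct guesses. In all other cases they are stopped after the same time bound, and every output is verified before it is accepted.

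\emph{Fixed $r$.} We try all multiples $t$ of $2\epsilon_0$ in $(0,3]$. At least $r+1$ of them lie between $\opt_r(M)+\epsilon$ and $\opt_r(M)+2\epsilon$. Each of the $r$ largest singular values excludes at most one of these, and the others exclude none, so one of them is good. It suffices to find factors with error less than this $t$.

Let $\beta=\epsilon/(8r)$. Since $\|(J+\beta I)^{-1}-J\|_2\le2\beta$, we have $A+Z^*(J+\beta I)^{-1}{Z^*}^T\succ0$. By Lemma~\ref{lem:inertia}, $J+\beta I+\Gamma(Z^*)$ has at least $r+k$ negative eigenvalues.

The matrices $U^TZ^*$ and $\Gamma(Z^*)$ have $O(r^2)$ entries, and these two matrices and $D$ have norm $O(1/\epsilon)$. A rational grid with $(2/\epsilon)^{O(1)}$ points therefore contains a pair $(\Theta,\Gamma_0)$ with
\[
\|\Gamma_\Theta(Z^*)-\Gamma(Z^*)\|_2\le\frac\beta3,\qquad\Big\|\Gamma_0-\Gamma(Z^*)-\frac{5\beta}6I\Big\|_2\le\frac\beta6 .
\]
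For this pair, $\Gamma_\Theta(Z^*)+\frac\beta3I\preceq\Gamma_0\preceq\Gamma(Z^*)+\beta I$. Consider the convex set
\[
\{(V,W)\ |\ 0\le V,W\le2,\ \Gamma_\Theta(Z)\preceq\Gamma_0\}.
\]
On the box, $\Gamma_\Theta$ has a Lipschitz constant polynomial in $N/\epsilon$. So the set contains a cube with lowest corner $(V^*,W^*)$ whose side is the inverse of a polynomial in $N/\epsilon$, and the ellipsoid method finds a point in the set. This point satisfies $J+\Gamma(Z)\preceq J+\beta I+\Gamma(Z^*)$. Thus $J+\Gamma(Z)$ has at least $r+k$ negative eigenvalues, and Lemma~\ref{lem:inertia} gives $\|M-VW\|_2<t$.

\emph{The case $r=1$.} We describe a procedure that returns factors with error at most $t+\epsilon$ whenever $t\ge\opt_1(M)+\epsilon$. Bisection on $[0,1]$, down to an interval of length $\epsilon$, then gives an error of at most $\opt_1(M)+3\epsilon$.

If $\|M\|_2\le t+\epsilon$, return zero. Otherwise $t$ is good and $k=1$. Write $U^TZ^*=(a_1,a_2)$. Then $|a_1|,|a_2|\le3$, and $U^T(A+Z^*J{Z^*}^T)U>0$ gives $2a_1a_2\ge\epsilon_0/2=\epsilon/8$. So $a_1$ and $a_2$ have the same sign, and $|a_1|,|a_2|\ge\epsilon/48$. Divide $V^*$ by $|a_1|$ and $W^*$ by $|a_2|$, let $\tilde Z$ be the resulting matrix, and let $\tilde\mu=1/(a_1a_2)$. Then
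\[
U^T\tilde Z=\pm(1,1),\qquad\|\tilde Z\|_2\le\frac{70}\epsilon,\qquad\frac19\le\tilde\mu\le\frac{16}\epsilon,\qquad A+\tilde Z(\tilde\mu J)^{-1}\tilde Z^T\succeq\epsilon I .
\]
With $\beta=10^{-6}\epsilon^3$, we have $\|(\tilde\mu J+\beta I)^{-1}-(\tilde\mu J)^{-1}\|_2\le162\beta$. The last matrix above thus remains positive definite when $\tilde\mu J$ is replaced with $\tilde\mu J+\beta I$. As $r+k=2r=2$, Lemma~\ref{lem:inertia} gives $\tilde\mu J+\Gamma(\tilde Z)\prec-\beta I$.

Hence, for one of the two choices $\Theta=\pm(1,1)$, the convex set
\[
\Big\{(V,W,\mu)\ \Big|\ 0\le V,W\le\frac{100}\epsilon,\ \ \frac19\le\mu\le\frac{100}\epsilon,\ \ \mu J+\Gamma_\Theta(Z)\preceq-\frac\beta2I\Big\}
\]
contains a cube whose side is the inverse of a polynomial in $N/\epsilon$. The ellipsoid method finds a point of this set in time polynomial in the size of $M$ and in $\log(1/\epsilon)$. By Lemma~\ref{lem:inertia} with $G=\mu J$, this point satisfies $\|M-\mu^{-1}VW\|_2<t$.
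\end{proof}

\begin{corollary}\label{cor:sharp}
In the spectral norm, NF with $r=1$ can be solved in polynomial time. For $r=2$ and an integer matrix $M$, it can be solved in time polynomial in $N$, $\max_{ij}|M_{ij}|$ and $1/\epsilon$. Hence, unless P${}={}$NP, Theorem~\ref{thm:main} does not extend to $r=1$ even for signed inputs, and its conclusion cannot be strengthened to strong NP-hardness.
\end{corollary}

\begin{proof}
After clearing denominators, let $M\ne0$ be an integer matrix, and let $r\le2$. If $M\ge0$ has rank at most $r$, then $\opt_r(M)=0$. If $M$ has a negative entry, then $\opt_r(M)\ge1$. If its rank exceeds $r$, a nonzero integer minor of order $r+1$ gives $\opt_r(M)\ge\sigma_{r+1}(M)\ge\|M\|_2^{-r}$. In the last two cases, apply Theorem~\ref{thm:alg} with an accuracy of order $\epsilon\|M\|_2^{-r-1}$, and compute a sufficiently accurate upper bound on the norm of the residual.
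\end{proof}

\section{Conclusion}

We have shown that NMF is NP-hard for each fixed rank $r\ge2$ in every unitarily invariant norm. Since rank-one NMF is solved by the singular value decomposition, the smallest rank at which NMF becomes hard is the same for all these norms. Finer questions do depend on the norm. For the Schatten $p$-norms, rank-one NF and rank-two NMF are strongly NP-hard when $p<\infty$. When $p=\infty$, the first is polynomially solvable, and the second is NP-hard but has a pseudo-polynomial algorithm.

We have not classified rank-one NF, or strong NP-hardness, for the other norms without power growth. We also do not know whether, in the spectral norm and for fixed $r\ge3$, the additive error of Theorem~\ref{thm:alg} can be replaced by a relative one.

\begin{thebibliography}{99}

\bibitem{AGKM} S.~Arora, R.~Ge, R.~Kannan and A.~Moitra, \emph{Computing a nonnegative matrix factorization -- provably}, Proc.\ STOC 2012; arXiv:1111.0952.

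\bibitem{BGS} G.~Barbarino, N.~Gillis and D.~Sossa, \emph{Computing cone-constrained singular values of matrices}, arXiv:2504.04069, 2025.

\bibitem{Col} Colbrook, manuscript on the hardness of rank-two approximation (NM-03), \emph{OpenProblemsInNLA} repository, 11 September 2026, as reported in \cite{Van}.

\bibitem{GJ} M.R.~Garey and D.S.~Johnson, \emph{Computers and Intractability}, Freeman, 1979.

\bibitem{GG} N.~Gillis and F.~Glineur, \emph{Nonnegative factorization and the maximum edge biclique problem}, arXiv:0810.4225, 2008.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.

\bibitem{HJ} R.A.~Horn and C.R.~Johnson, \emph{Topics in Matrix Analysis}, Cambridge University Press, 1991, Chapter~3.

\bibitem{LS} D.D.~Lee and H.S.~Seung, \emph{Learning the parts of objects by non-negative matrix factorization}, Nature 401 (1999), 788--791.

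\bibitem{Mat} T.~Matsui, \emph{NP-hardness of linear multiplicative programming and related problems}, J.\ Global Optim.\ 9 (1996), 113--119.

\bibitem{Mir} L.~Mirsky, \emph{Symmetric gauge functions and unitarily invariant norms}, Quart.\ J.\ Math.\ 11 (1960), 50--59.

\bibitem{PT} P.~Paatero and U.~Tapper, \emph{Positive matrix factorization: a non-negative factor model with optimal utilization of error estimates of data values}, Environmetrics 5 (1994), 111--126.

\bibitem{PV} P.M.~Pardalos and S.A.~Vavasis, \emph{Quadratic programming with one negative eigenvalue is NP-hard}, J.\ Global Optim.\ 1 (1991), 15--22.

\bibitem{SDVG} G.~Seraghiti, K.~Dubrulle, A.~Vandaele and N.~Gillis, \emph{Nonnegative matrix factorization in the component-wise L1 norm for sparse data}, arXiv:2603.29715, 2026.

\bibitem{Tho} L.B.~Thomas, \emph{Rank factorization of nonnegative matrices}, SIAM Review 16 (1974), 393--394.

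\bibitem{Van} A.~Vandaele, \emph{Strong NP-hardness of rank-2 nonnegative matrix factorization}, arXiv:2610.21874, 2026.

\bibitem{vdV} A.-J.~van der Veen, \emph{A Schur method for low-rank matrix approximation}, SIAM J.\ Matrix Anal.\ Appl.\ 17 (1996), 139--160.

\bibitem{Vav2} S.A.~Vavasis, \emph{Approximation algorithms for indefinite quadratic programming}, Math.\ Programming 57 (1992), 279--311.

\bibitem{Vav} S.A.~Vavasis, \emph{On the complexity of nonnegative matrix factorization}, SIAM J.\ Optim.\ 20 (2009), 1364--1377.

\end{thebibliography}

\end{document}
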